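\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\Pf}{P_{\mathrm{fail}}}

\title{Constant-Weight Failures of Min-Sum and Related Decoders Under
Repeated Noisy Syndrome Measurements, Without the Isolation Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum low-density parity-check (QLDPC) codes benefit from a large distance only if their decoder handles errors of small weight. For repeated noisy syndrome measurements, Chytas, Raveendran and Vasi\'c constructed constant-weight errors on which isotropic flooding decoders fail locally, assuming that the affected subgraph is isolated. We prove failure on the entire space-time Tanner graph, at every iteration and with no isolation assumption. The prior is uniform, degrees are bounded, and columns have weight at least two. For girth greater than four, flooding min-sum fails on $n(r-1)$ errors of weight two, where $n$ is the blocklength and $r\ge2$ is the number of rounds. This weight is optimal, and the failure probability is $\Theta(nr\alpha^2)$ for error rates $\alpha$ up to a small constant times $(nr)^{-1/2}$. Once $r$ exceeds a constant, we also construct $\Theta(nr)$ failing errors of constant weight in three further cases: normalized min-sum with any fixed factor below one, sum-product or offset min-sum with saturated messages, and unsaturated sum-product or offset min-sum on codes of column weight three and girth greater than four. In these three cases the errors are not corrected under any schedule, damping, or node-dependent attenuation, deterministic or random. Their weight depends on the decoder parameters and can be very large for sum-product. It is four for bivariate bicycle codes with normalization factor at most $5/8$ and $r\ge13$.
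\end{abstract}

\begin{IEEEkeywords}
QLDPC codes, min-sum decoding, belief propagation, phenomenological noise, trapping sets, isolation assumption, error floor.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{quantum} memory must fail far less often than its components do. Quantum low-density parity-check (QLDPC) codes, among them the bivariate bicycle (BB) codes~\cite{bravyi}, offer the necessary distance with a moderate number of qubits. Since syndrome measurements are themselves unreliable, they are usually repeated, and the decoder works on a space-time Tanner graph that describes both data and measurement errors~\cite{dennis}. At low noise, the reliability of the memory is set by the lightest errors that the decoder cannot correct on this graph.

Message passing is the natural low-complexity choice. Its standard forms are sum-product (SP) belief propagation, min-sum (MS), and the normalized and offset variants of MS~\cite{chen}. These decoders are hampered by degeneracy, the existence of several equivalent corrections~\cite{poulin,qts}. Remedies include serial schedules, post-processing~\cite{pk}, and update rules that vary from node to node~\cite{relay,crv}.

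Chytas, Raveendran and Vasi\'c~\cite{crv} showed that the repetition of measurements creates harmful degeneracy of its own. Their main theorem~\cite[Thm.~3]{crv} concerns $(d_v,d_c)$-regular codes of length $n$, with $d_v>2$ and girth greater than four, measured for $r$ rounds. It provides $\Theta(nr)$ errors, of weight $(d_v+2)/2$ for even $d_v$ and $d_v+1$ for odd $d_v$, on which every deterministic isotropic flooding decoder fails locally. Here isotropic means that all nodes of a type apply one permutation-invariant rule. The theorem relies on the \emph{isolation assumption}~\cite{faid}, which in~\cite{crv} amounts to discarding all messages that enter a small subgraph. As those authors point out, it therefore does not predict the failure probability of the actual decoder. Nor can the assumption simply be deleted. In their experiment on the full graph of the $[[288,12,18]]$ BB code with $r=2$, MS fails on only $19\,008$ of the $38\,880$ errors counted by the theorem.

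We prove that $\Theta(nr)$ errors of constant weight cause failure on the full graph, however long the decoder runs. We use different errors from those of~\cite[Thm.~3]{crv}. With a uniform prior, bounded degrees and column weights at least two, Theorem~\ref{thm:main} covers the following cases.
\begin{enumerate}
\item[(a)] Flooding MS, for girth greater than four and $r\ge2$. The weight is two for every $d_v$, which is optimal.
\item[(b)] Normalized MS with any factor $\beta<1$, with no girth condition. The weight depends only on $\beta$.
\item[(c)] SP and offset MS with saturated messages, with no girth condition.
\item[(d)] SP and offset MS without saturation, for column weight three and girth greater than four.
\end{enumerate}
Cases (b)--(d) require $r$ to exceed a constant, and the weights in (c) and (d) depend on the prior and on the decoder parameters. These three cases also dispense with isotropy, determinism and flooding: the same errors defeat every schedule, every damping rule and every node-dependent attenuation. For girth greater than four, Theorem~\ref{thm:floor} turns these failures into lower bounds on the failure probability, and gives a matching upper bound in case~(a). In return, we treat decoders built on the usual additive variable update, whereas~\cite{crv} allows arbitrary isotropic update functions. Section~\ref{sec:concl} lists the standard decoders that remain uncovered.

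The weight-two errors of case (a) were found numerically in~\cite{crv}, for one code, two values of $r$, and $100$ iterations. The closest proof of failure on a full graph that we know is that of du Crest, Mhalla and Savin~\cite{blind}. It concerns flooding MS on the toric code with perfect measurements, and its extension to normalized MS is left there as a conjecture. Structural failure conditions for decoders with binary messages appear in~\cite{lechner,morris}. In classical coding, saturation is a known cause of error floors~\cite{butler}, and variable nodes of degree two make saturated decoding unstable in density evolution~\cite{kudekar}. Low-weight failures under circuit-level noise have been located by computation in~\cite{pacenti,landa}. You \emph{et al.}~\cite{you} determined the growth rate of unsigned, zero-prior MS messages along the time direction, and our Lemma~\ref{lem:apriori} uses the same loop through the first and last rounds.

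Our argument replaces isolation by a condition that can be verified. A variable node with prior $\lambda$ can absorb one message of size $-\lambda$ without sending anything negative. We construct sets of checks whose outgoing messages never drop below $-\lambda$. The rest of the graph then keeps nonnegative messages forever, whatever its cycle structure, and a parity argument inside the set shows that the syndrome is never matched.

Section~\ref{sec:pre} fixes the noise model and the class of decoders. Section~\ref{sec:eval} constructs the sets just described. Section~\ref{sec:effect} contains the two theorems, and Section~\ref{sec:num} evaluates their constants for BB codes. Deferred proofs are collected in the appendices.

\section{Preliminaries}
\label{sec:pre}

\subsection{Stabilizer formalism}
We consider $X$ errors on a CSS code of distance $d$, and write $\mathbf H=\mathbf H_Z\in\mathbb F_2^{m\times n}$ for the matrix that detects them. Throughout, every column of $\mathbf H$ has weight between $2$ and $d_v$, and every row has weight between $1$ and $d_c$. Regularity is not assumed. Cycles and girth refer to the Tanner graph of $\mathbf H$. We write $[n]=\{1,\dots,n\}$ and $y^+=\max\{y,0\}$, and identify binary vectors with their supports.

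\subsection{Phenomenological noise model}
There are $r\ge2$ measurement rounds, of which the last is ideal. The space-time Tanner graph has check nodes $c^{(t)}$ and \emph{data nodes} $x_v^{(t)}$ for $c\in[m]$, $v\in[n]$ and $t\in[r]$. It also has \emph{measurement nodes} $z_c^{(t)}$ for $t\in[r-1]$. The node $x_v^{(t)}$ is joined to $c^{(t)}$ when $\mathbf H_{cv}=1$, and $z_c^{(t)}$ is joined to $c^{(t)}$ and $c^{(t+1)}$. This is the graph of the matrix $\mathbf H'$ of~\cite{crv}. It has $N=nr+m(r-1)$ variable nodes, and all its nodes have degree at least two. The neighborhoods of a variable node $u$ and a check node $c$ are $\mathcal M(u)$ and $\mathcal N(c)$.

Each variable node is in error independently with probability $\alpha$. For an error $\mathbf e$ the decoder receives $\boldsymbol\sigma=\mathbf H'\mathbf e$, and a check $c$ is \emph{unsatisfied} if $\sigma_c=1$. An estimate $\widehat{\mathbf e}$ is correct if $\mathbf H'\widehat{\mathbf e}=\boldsymbol\sigma$ and the $r$ data blocks of $\mathbf e\oplus\widehat{\mathbf e}$ sum to a stabilizer. The probability that no correct estimate is returned is $\Pf(\alpha)$. Minimum-weight decoding corrects every error of weight below $d/2$.

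\subsection{Message-passing decoders}
Fix a prior log-likelihood ratio $\lambda>0$, common to all variable nodes. A \emph{check rule} is a symmetric function $F$ of any finite, nonzero number of nonnegative arguments, with $0\le F(y_1,\dots,y_s)\le\min_i y_i$. The standard examples are
\begin{equation*}
\begin{array}{ll}
\text{MS:}&F=\min_i y_i,\\
\text{normalized MS:}&F=\beta\min_i y_i,\quad 0<\beta<1,\\
\text{offset MS:}&F=(\min_i y_i-\delta)^+,\quad\delta>0,\\
\text{SP:}&F=2\artanh\prod_i\tanh(y_i/2).
\end{array}
\end{equation*}
Given variable-to-check messages $\nu$ and check-to-variable messages $\mu$, the \emph{nominal} updates are
\begin{align}
\widetilde\nu_{u\to c}&=\lambda+\sum_{c'\in\mathcal M(u)\setminus\{c\}}\mu_{c'\to u},\\
\widetilde\mu_{c\to u}&=(-1)^{\sigma_c}F\bigl((|\nu_{u'\to c}|)_{u'}\bigr)\prod_{u'}\sgn(\nu_{u'\to c}),
\end{align}
where $u'$ ranges over $\mathcal N(c)\setminus\{u\}$.

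\begin{defn}[$F$-decoder]
\label{def:decoder}
An $F$-decoder starts at step $0$ with $\nu=\lambda$ and $\mu=0$ on every edge. From one step to the next, it replaces the two messages on each edge by some values
\begin{equation}
\nu^{\rm new}\in\conv\{\widetilde\nu,\nu,\lambda\},\qquad
\mu^{\rm new}\in\conv\{\widetilde\mu,\mu,0\},
\label{eq:update}
\end{equation}
where $\conv$ denotes the convex hull. The choices may be random and may depend on the edge, the syndrome and the whole history. The hard decision $\widehat e_u$ is $1$ if the posterior $\lambda+\sum_{c\in\mathcal M(u)}\mu_{c\to u}$ is negative, and $0$ otherwise. The decoder is \emph{saturated at $K$}, where $\lambda\le K<\infty$, if $|\nu|\le K$ on all edges at all steps.
\end{defn}

A message may keep its old value, so all schedules are included. Equation~\eqref{eq:update} also permits damping, clipping at a level of at least $\lambda$, and scaling of check messages by arbitrary factors in $[0,1]$. It permits the anisotropic variable updates of~\cite{crv} as well. These send $\widetilde\nu+\xi\nu$ with $\xi\in[0,1]$ when the signs of $\widetilde\nu$ and $\nu$ differ, and that value lies between $\widetilde\nu$ and $\nu$. By a \emph{flooding} decoder we mean the unmodified one, in which an iteration sets all $\nu$ to their nominal values and then does the same for all $\mu$.

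An error $\mathbf e$ \emph{traps} a decoder if, in every execution on the syndrome $\mathbf H'\mathbf e$, we have $\mathbf H'\widehat{\mathbf e}\ne\mathbf H'\mathbf e$ at every step. A trapped decoder fails under any stopping rule, since it never finds even an equivalent correction.

To measure how much a check weakens a message, define for $y,K\in[0,\infty]$
\begin{equation}
\varphi_K(y)=\sup_{s\ge2,\ y_1\le y,\ y_2\le K}F(y_1,\dots,y_s).
\end{equation}
This function is nondecreasing in $y$ and is at most $\min\{y,K\}$.

\begin{defn}[Lossy rule]
A check rule is \emph{lossy} if, for every finite $K\ge\lambda$,
\[
\delta_K:=\inf_{\lambda\le y\le K}\bigl(y-\varphi_K(y)\bigr)>0.
\]
\end{defn}

Normalized MS has $\delta_K=(1-\beta)\lambda$, and offset MS has $\delta_K=\min\{\delta,\lambda\}$. For SP,
\begin{equation}
y-\varphi_K(y)=y-F(y,K)=\ln\frac{e^K+e^{y}}{e^K+e^{-y}},
\label{eq:sploss}
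\end{equation}
which is positive and increasing for $y>0$. Thus these three rules are lossy, while MS is not.

\section{Evaluation of Messages Near an Error}
\label{sec:eval}
We first give a local condition that keeps negative messages from spreading. We then verify it for a variable node observed in two rounds, for a check observed in many rounds, and for the three checks of a variable node observed in many rounds. The lemmas of this section are proved in Appendix~\ref{app:lemmas}.

\subsection{Sealed sets}
The freedom in Definition~\ref{def:decoder} is handled by the following observation, which lets us reason about nominal updates only.

\begin{lemma}
\label{lem:interval}
Fix an execution of an $F$-decoder, an edge $(u,c)$ and a step $\tau$. Let $I$ and $I_{c'}$ denote intervals containing $0$.
\begin{enumerate}
\item If $\widetilde\mu_{c\to u}\in I$ at all steps before $\tau$, then $\mu_{c\to u}\in I$ at all steps up to and including $\tau$.
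\item If $\mu_{c'\to u}\in I_{c'}$ for all $c'\in\mathcal M(u)\setminus\{c\}$ at all steps before $\tau$, then $\nu_{u\to c}\in\lambda+\sum_{c'}I_{c'}$ at all steps up to and including $\tau$.
\end{enumerate}
\end{lemma}

For a set $\mathcal S$ of check nodes, call a variable node \emph{interior} if all its neighbors are in $\mathcal S$, and a \emph{boundary node} if exactly one is. The \emph{inputs} of $\mathcal S$ are the messages from boundary nodes to $\mathcal S$. Its \emph{outputs} are the messages from $\mathcal S$ to boundary nodes.

\begin{defn}[Sealed set]
A set $\mathcal S$ is \emph{sealed} in an execution if the following hold.
\begin{enumerate}
\item Every variable node adjacent to $\mathcal S$ is an interior node or a boundary node.
\item For every $\tau$, if all inputs are at least $\lambda$ at all steps before $\tau$, then all outputs are at least $-\lambda$ at step $\tau$.
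\end{enumerate}
\end{defn}

The second condition is only an implication. Lemma~\ref{lem:confine} shows that its premise takes care of itself, and this is what replaces the isolation assumption.

\begin{lemma}
\label{lem:confine}
Let $\mathcal S_1,\dots,\mathcal S_k$ be sealed in an execution. Suppose that their union contains all unsatisfied checks, and that no variable node is adjacent to two of them. Then, at every step, the inputs of these sets are at least $\lambda$, and all checks outside them send nonnegative messages. Moreover, $\widehat{\mathbf e}$ is always supported on their interior nodes.
\end{lemma}

\subsection{One variable node in two rounds}
The elementary temporal codeword studied in~\cite{crv} is
\[
\mathbf D_{v,t}=\{x_v^{(t)},x_v^{(t+1)}\}\cup\{z_c^{(t)}:\mathbf H_{cv}=1\}.
\]
Let $\mathcal S_{v,t}=\{c^{(t)},c^{(t+1)}:\mathbf H_{cv}=1\}$ be its set of checks. Each of them is adjacent to one data node and one measurement node of $\mathbf D_{v,t}$. When all of them are unsatisfied, flooding MS oscillates, and inputs of size at least $\lambda$ cannot stop it.

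\begin{lemma}
\label{lem:orbit}
Suppose that $v$ lies on no $4$-cycle and that every check of $\mathcal S_{v,t}$ is unsatisfied. Under flooding MS, $\mathcal S_{v,t}$ is sealed and its interior is $\mathbf D_{v,t}$. As long as its inputs are at least $\lambda$, its checks send the following messages in iteration $\ell$:
\begin{center}
\begin{tabular}{l|cc}
recipient&$\ell$ odd&$\ell$ even\\ \hline
interior data node&$\le-\lambda$&$0$\\
interior measurement node&$-\lambda$&$\ge0$\\
boundary node&$-\lambda$&$0$
\end{tabular}
\end{center}
\end{lemma}

\subsection{One check node repeated in time}
Lemma~\ref{lem:orbit} depends on an exact cancellation, so lossy rules need another mechanism. A \emph{run} of length $L$ is a set of unsatisfied checks $c^{(t)},\dots,c^{(t+L-1)}$, where $t\ge2$ and $t+L-1\le r-1$. Its interior consists of the $L-1$ measurement nodes between these checks. Its boundary consists of the adjacent data nodes and the two \emph{end nodes} $z_c^{(t-1)}$ and $z_c^{(t+L-1)}$.

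A message that enters a run at one end is weakened at each check that it passes. Every check of a long run is far from at least one end. It therefore receives at least one small message, which limits what it can send to the data nodes.

To quantify this, let $B,K\in[\lambda,\infty]$, not both infinite. Put $b_0=B$ and, for $i\ge1$,
\begin{equation}
a_i=\bigl(\varphi_K(b_{i-1})-\lambda\bigr)^+,\qquad b_i=\lambda+\varphi_K(a_i).
\label{eq:ab}
\end{equation}
We call an integer $h\ge1$ \emph{sufficient for $(B,K)$} if
\begin{equation}
\varphi_\infty(\max\{a_h,b_h\})\le\lambda.
\label{eq:suff}
\end{equation}

\begin{lemma}
\label{lem:run}
Let $h$ be sufficient for $(B,K)$, and consider a run of length $4h-1$ in an execution of an $F$-decoder. Suppose that, at all steps before $\tau$,
\begin{enumerate}
\item all messages from data nodes to the run are nonnegative;
\item each check of the run receives a message of size at most $K$ from some data node;
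\item the messages from the end nodes to the run are nonnegative and at most $B$.
\end{enumerate}
Then all outputs of the run lie in $[-\lambda,\lambda]$ at step $\tau$.
\end{lemma}

The next lemma provides sufficient values of $h$. Either a bound on the data messages or, for normalized MS, a bound at the ends is enough.

\begin{lemma}
\label{lem:h}
For a lossy rule and finite $K\ge\lambda$, the integer
\begin{equation}
h(K)=1+\bigl\lceil(K-\lambda)/\delta_K\bigr\rceil
\end{equation}
is sufficient for $(\infty,K)$. For normalized MS, the integer
\begin{equation}
h_\beta=\left\lceil\frac{\ln(4/(1-\beta))}{2\ln(1/\beta)}\right\rceil
\end{equation}
is sufficient for $(2\lambda/(1-\beta),\infty)$.
\end{lemma}

For normalized MS the bound at the ends follows from the shape of the space-time graph. Along a chain of measurement nodes, a magnitude can be multiplied by $d_v-1$ only in the first or last round. This is the loop analyzed for unnormalized MS in~\cite{you}. With normalization, its gain drops below one when $r$ is large.

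\begin{lemma}
\label{lem:apriori}
Let $F$ be normalized MS, and suppose that $\theta:=(d_v-1)\beta^r<1$. Put
\[
B_t=\frac{\lambda}{1-\beta}\left(1+\frac{(d_v-2)\beta^t}{1-\theta}\right).
\]
For every syndrome, every $F$-decoder, every $c\in[m]$ and $2\le t\le r$, the messages from $z_c^{(t-1)}$ to $c^{(t)}$ and from $z_c^{(r+1-t)}$ to $c^{(r+1-t)}$ always have magnitude at most $B_t$.
\end{lemma}

\subsection{One variable node of degree three repeated in time}
Unsaturated SP and offset MS come with no such bound. A variable node of degree three can supply one. If two of its checks carry runs, then the runs keep its messages bounded, and these bounded messages in turn weaken the messages along the runs.

\begin{lemma}
\label{lem:tube}
Let $F$ be lossy, and put $L=4h(6\lambda)-1$. Suppose that $v$ has exactly three checks $p,q,o$ and lies on no $4$-cycle. Let $J\subseteq\{2,\dots,r-1\}$ consist of $L$ consecutive rounds. Suppose that, for all $s\in J$, the checks $p^{(s)}$ and $q^{(s)}$ are unsatisfied and $o^{(s)}$ is satisfied. Then
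\[
\mathcal T_{v,J}=\{p^{(s)},q^{(s)},o^{(s)}:s\in J\}
\]
is sealed in every execution of an $F$-decoder. Its interior consists of the nodes $x_v^{(s)}$ with $s\in J$, and the nodes $z_p^{(s)},z_q^{(s)},z_o^{(s)}$ with $s,s+1\in J$.
\end{lemma}

\section{Effect on Iterative Decoding of the Full Graph}
\label{sec:effect}
A run of odd length cannot be explained by its interior nodes. Two such runs, separated by one satisfied check, are nevertheless the syndrome of a few measurement errors. For $h\ge1$ and $L=4h-1$, define
\begin{equation}
\mathbf e^h_{c,t}=\bigl\{z_c^{(t+2i)},\,z_c^{(t+L+2i)}:0\le i<2h\bigr\}.
\label{eq:pattern}
\end{equation}
This error has weight $4h$. It meets $c^{(t+L)}$ twice, and each of the other checks $c^{(t)},\dots,c^{(t+2L)}$ once. For $2\le t\le r+1-8h$, its syndrome therefore consists of two runs, in the rounds
\begin{equation}
\begin{aligned}
J_1&=\{t,\dots,t+L-1\},\\
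J_2&=\{t+L+1,\dots,t+2L\}.
\end{aligned}
\end{equation}
For $h=1$, the measurement errors read $101101$ in time, and the syndrome reads $1110111$.

\begin{theorem}
\label{thm:main}
Let $\mathbf H$ have column weights between $2$ and $d_v$ and no zero row, let $r\ge2$, and let the prior $\lambda>0$ be uniform. The following hold on the full Tanner graph of $\mathbf H'$.
\begin{enumerate}
\item[(a)] If $v$ lies on no $4$-cycle and $t\in[r-1]$, then the weight-two error $\{x_v^{(t)},x_v^{(t+1)}\}$ traps flooding MS. The hard decision is $\mathbf D_{v,t}$ in odd iterations and $\mathbf 0$ in even iterations.

\item[(b)] Let $F$ be normalized MS with factor $\beta\in(0,1)$, let $h=h_\beta$, and let $t_0\ge2$ be the least integer with $(d_v-1)\beta^{t_0}\le1/2$. For $c\in[m]$ and $t_0\le t\le r+3-t_0-8h$, the weight-$4h$ error $\mathbf e^h_{c,t}$ traps every $F$-decoder.

\item[(c)] Let $F$ be lossy, let $\lambda\le K<\infty$, and let $h=h(K)$. For $c\in[m]$ and $2\le t\le r+1-8h$, the weight-$4h$ error $\mathbf e^h_{c,t}$ traps every $F$-decoder saturated at $K$.

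\item[(d)] Let $F$ be lossy and $h=h(6\lambda)$. Let $v$ have degree three and lie on no $4$-cycle, and let $p,q$ be two of its checks. For $2\le t\le r+1-8h$, the weight-$8h$ error $\mathbf e^h_{p,t}\oplus\mathbf e^h_{q,t}$ traps every $F$-decoder.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) The set of unsatisfied checks is $\mathcal S_{v,t}$, which is sealed by Lemma~\ref{lem:orbit}. By Lemma~\ref{lem:confine}, its inputs are always at least $\lambda$, and $\widehat{\mathbf e}\subseteq\mathbf D_{v,t}$. The table of Lemma~\ref{lem:orbit} therefore holds for all $\ell$. It shows that the posteriors on $\mathbf D_{v,t}$ are at most $-\lambda$ for odd $\ell$ and at least $\lambda$ for even $\ell$. Both $\mathbf D_{v,t}$ and $\mathbf 0$ have zero syndrome, whereas $\boldsymbol\sigma\ne\mathbf 0$.

(b), (c) We check that each of the two runs is sealed. Suppose that its inputs are at least $\lambda$ before step $\tau$. Then the nonnegativity requirements of Lemma~\ref{lem:run} hold. In case (c), saturation gives the upper bounds required for the pair $(\infty,K)$. In case (b), both runs lie in the rounds $t_0,\dots,r+1-t_0$. In particular $r\ge t_0$, so $\theta\le1/2$ and $B_s\le2\lambda/(1-\beta)$ for all $s\ge t_0$. Lemma~\ref{lem:apriori} then gives the upper bounds required for the pair $(2\lambda/(1-\beta),\infty)$. In either case, Lemmas~\ref{lem:run} and~\ref{lem:h} show that the outputs at step $\tau$ are at least $-\lambda$.

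No variable node is adjacent to both runs. By Lemma~\ref{lem:confine}, $\widehat{\mathbf e}$ is always supported on their interior nodes, each of which has zero or two neighbors in the first run. The entries of $\mathbf H'\widehat{\mathbf e}$ on that run thus have even sum. The entries of $\boldsymbol\sigma$ on it have the odd sum $4h-1$.

(d) Let $o$ be the third check of $v$. The sets $\mathcal T_{v,J_1}$ and $\mathcal T_{v,J_2}$ are sealed by Lemma~\ref{lem:tube}. They contain all unsatisfied checks and have no common neighbor. Hence $\widehat{\mathbf e}$ is always supported on their interior nodes. Each such node has zero or two neighbors in $\{p^{(s)},o^{(s)}:s\in J_1\}$, while this set contains $4h-1$ unsatisfied checks. Again the parities differ.
\end{IEEEproof}

For girth greater than four, part (a) gives $n(r-1)$ errors. Parts (b) and (c) give $m(r+4-2t_0-8h)$ and $m(r-8h)$ errors when these numbers are positive. If all columns have weight three and the girth exceeds four, part (d) gives $3n(r-8h)$ errors for $r>8h$, since the pair $\{p,q\}$ determines $v$. As $2n/d_c\le m\le d_vn$, each family has size $\Theta(nr)$ for fixed degrees and decoder parameters, once $r$ is large enough.

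In parts (b)--(d), the errors do not depend on the choices made in~\eqref{eq:update}. They therefore trap all members of an ensemble of such decoders at once. For example, they trap the space-time anisotropic and syndrome-guided decoders of~\cite{crv} if these are run with a normalization factor $\beta<1$. The simulations of~\cite{crv} use the factor $1$, for which we make no such claim.

Part (a) also has a consequence for unsaturated SP at every column weight, provided that the number of iterations is fixed and the prior is large.

\begin{corollary}
\label{cor:sp}
Let $v$ lie on no $4$-cycle, and suppose that $\lambda>d_v^{\ell_{\max}}\ln(d_c+1)$. On the error $\{x_v^{(t)},x_v^{(t+1)}\}$, flooding SP does not match the syndrome in any of the first $\ell_{\max}$ iterations.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:sp}.
\end{IEEEproof}

Lemma~\ref{lem:confine} allows any number of sealed sets. The failures therefore persist when other, well-separated errors occur, and this yields bounds on the failure probability whose constants do not depend on $n$ or $r$.

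\begin{theorem}
\label{thm:floor}
Let $\mathbf H$ have girth greater than four. Let $\mathcal P$ be the family of errors in one part of Theorem~\ref{thm:main}, let $w$ be their weight, and fix a decoder covered by that part. Put $Q=(d_v(d_c+1)+1)^3$ and $\gamma=1/(4wQ)$. For $0<\alpha\le\gamma/\sqrt N$ and any iteration limit,
\begin{equation}
\Pf(\alpha)\ge\tfrac12|\mathcal P|\,\alpha^w.
\label{eq:floor}
\end{equation}
For flooding MS, allowed at least one iteration and stopped at the first estimate that matches the syndrome, in the same range with $w=2$,
\begin{equation}
\tfrac12n(r-1)\alpha^2\le\Pf(\alpha)\le\tfrac12QN\alpha^2.
\label{eq:msfloor}
\end{equation}
This decoder corrects every error of weight one, so the weight in Theorem~\ref{thm:main}(a) is optimal.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:floor}.
\end{IEEEproof}

The families in parts (a) and (b) do not depend on $\lambda$, so their bounds also hold for the matched prior $\lambda=\ln((1-\alpha)/\alpha)$. In parts (c) and (d), $\lambda$ is held fixed as $\alpha$ varies.

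Since $N\le(d_v+2)n(r-1)$, equation~\eqref{eq:msfloor} says that $\Pf=\Theta(nr\alpha^2)$, whatever the distance. At $\alpha=\gamma/\sqrt N$ it gives $\Pf\ge\gamma^2/(2d_v+4)$. Hence, for codes of bounded degrees and girth greater than four, there is no interval $(0,\alpha_0]$ on which the failure probability of flooding MS tends to zero uniformly as $N\to\infty$. This does not determine the limit at a fixed $\alpha$, because we have not shown that $\Pf$ is monotone in $\alpha$.

\section{Numerical Examples}
\label{sec:num}
We evaluate the constants of Theorem~\ref{thm:main} for the $[[144,12,12]]$ and $[[288,12,18]]$ BB codes~\cite{bravyi}. They have column weight three, row weight six, $m=n/2$ and no $4$-cycles. No simulation is involved.

For the larger code, part (a) gives $288$ errors at $r=2$ and $1152$ errors at $r=5$. These are the weight-two failures observed in~\cite{crv}, and no increase of the iteration limit removes them.

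The general formula for $h_\beta$ is conservative. A direct use of~\eqref{eq:ab} does better for the common choice $\beta=5/8$, used for instance in~\cite{pk}.

\begin{corollary}
\label{cor:four}
Let $d_v=3$ and $r\ge13$, and let $F$ be normalized MS with $\beta\le5/8$. Each of the $m(r-12)$ weight-four errors $\mathbf e^1_{c,t}$ with $4\le t\le r-9$ traps every $F$-decoder.
\end{corollary}
\begin{IEEEproof}
By~\eqref{eq:update}, a decoder with a smaller factor is also a decoder for $\beta=5/8$, so we take that value. Then $\beta^4<0.153$ and $\theta\le2\beta^{13}<0.005$, so $B_s<3.1\lambda$ for $s\ge4$. Both runs lie in the rounds $4,\dots,r-3$. For $(B,K)=(3.1\lambda,\infty)$, equation~\eqref{eq:ab} gives $a_1=15\lambda/16$ and $b_1=203\lambda/128$. Thus $\beta b_1=1015\lambda/1024<\lambda$, and $h=1$ is sufficient. The proof of Theorem~\ref{thm:main}(b) applies with these values.
\end{IEEEproof}

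With $d$ noisy rounds and one ideal round, the corollary gives $72$ failing errors of weight four for the smaller code and $1008$ for the larger one. Minimum-weight decoding corrects all errors of weight up to five and eight, respectively.

For unsaturated offset MS with $\delta\le\lambda$, part (d) gives weight $8+8\lceil5\lambda/\delta\rceil$. For unsaturated SP, equation~\eqref{eq:sploss} gives a weight of order $\lambda e^{5\lambda}$ for large $\lambda$, which far exceeds any practical distance. The result for SP is thus qualitative. At a fixed prior and with enough rounds, its guaranteed correction radius stays bounded as the distance grows.

\section{Conclusions}
\label{sec:concl}
We have proved that repeated noisy measurements cause constant-weight decoding failures on the full space-time graph, in the four settings of Theorem~\ref{thm:main}. For flooding MS and girth greater than four, the smallest failing weight is exactly two, and the error floor is determined up to a constant factor. For the lossy decoders covered here, the failures do not come from a symmetry, and scheduling, damping and random attenuation cannot remove them.

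Several cases remain open. We do not cover unsaturated SP or offset MS with unlimited iterations when all columns have weight four or more. Unnormalized MS is covered only in its flooding form. Decoders that feed posteriors back into the priors, such as Relay-BP~\cite{relay}, and decoders with post-processing lie outside Definition~\ref{def:decoder}. It would also be useful to find sealed sets for unequal priors and for circuit-level noise, and to control the failure probability at a fixed noise level as the code grows.

\appendices

\section{Proofs of the Lemmas in Section~\ref{sec:eval}}
\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:interval}}
The interval $I$ contains the initial value $0$ and every nominal value computed before step $\tau$. The interval $\lambda+\sum_{c'}I_{c'}$ contains the initial value $\lambda$ and every nominal value computed before step $\tau$. Both claims follow from~\eqref{eq:update} by induction on the step. \hfill$\square$

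\subsection{Proof of Lemma~\ref{lem:confine}}
Let $\mathcal S$ be the union of the sets. We prove by induction on $\tau$ that, at step $\tau$, the checks outside $\mathcal S$ send nonnegative messages and all outputs of the sets are at least $-\lambda$. This is true at step $0$. Suppose that it is true before step $\tau$.

A boundary node has exactly one neighbor in $\mathcal S$. Its message to that neighbor is computed from nonnegative messages, so it is at least $\lambda$ up to step $\tau$, by Lemma~\ref{lem:interval}. As the sets are sealed, their outputs at step $\tau$ are at least $-\lambda$.

A neighbor $u$ of a check $c\notin\mathcal S$ is not interior, so it has at most one neighbor in $\mathcal S$. Before step $\tau$, it receives at least $-\lambda$ from that neighbor and at least $0$ from the others. Thus $\nu_{u\to c}\ge0$ up to step $\tau$. Since $c$ is satisfied, its nominal messages are nonnegative, and so are its messages at step $\tau$. This completes the induction.

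The same bounds show that every node that is not interior has a nonnegative posterior, and hence hard decision $0$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:orbit}}
Since $v$ lies on no $4$-cycle, a data node outside $\mathbf D_{v,t}$ has at most one neighbor in $\mathcal S_{v,t}$. The same holds for a measurement node outside $\mathbf D_{v,t}$. This proves the first sealing condition and identifies the interior. The second sealing condition follows from the last row of the table, which we now establish by induction. The even column holds for $\ell=0$, when all check messages vanish.

Let $\ell$ be odd. By the even column, an interior data node sends exactly $\lambda$, and an interior measurement node sends at least $\lambda$. The inputs are also at least $\lambda$. Every check of $\mathcal S_{v,t}$ is unsatisfied, so it sends at most $-\lambda$ to its interior data node. In its messages to all other neighbors, that data node attains the minimum, so these messages equal $-\lambda$.

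Let $\ell\ge2$ be even. By the odd column, an interior measurement node sends $\lambda-\lambda=0$. Each check therefore sends $0$ to every neighbor other than its interior measurement node. An interior data node has degree at least two, so it sends at most $\lambda-\lambda=0$. The inputs are positive and the check is unsatisfied, so its message to the interior measurement node is nonnegative. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:run}}
Put $L=4h-1$. Denote the checks of the run by $c_1,\dots,c_L$ and the adjacent measurement nodes by $z_0,\dots,z_L$, so that $c_j$ lies between $z_{j-1}$ and $z_j$. Write $f_j=\nu_{z_{j-1}\to c_j}$. We claim that, at all steps before $\tau$ and for all indices in $[L]$,
\begin{equation}
0\le f_{2i+1}\le b_i,\qquad -a_i\le f_{2i}\le\lambda.
\label{eq:forward}
\end{equation}
We use induction along the run. The bound on $f_1$ is the third hypothesis. By the first two hypotheses, and because $c_j$ is unsatisfied,
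\[
f_j\,\widetilde\mu_{c_j\to z_j}\le0,\qquad
|\widetilde\mu_{c_j\to z_j}|\le\varphi_K(|f_j|).
\]
Let $j<L$. If $j=2i-1$, then $0\le f_j\le b_{i-1}$. The nominal message from $c_j$ to $z_j$ then lies in $[-\varphi_K(b_{i-1}),0]\subseteq[-\lambda-a_i,0]$. The node $z_j$ has degree two, so the two parts of Lemma~\ref{lem:interval} give $f_{j+1}\in[-a_i,\lambda]$. If $j=2i$, then $-a_i\le f_j\le\lambda$. The nominal message lies in $[-\lambda,\varphi_K(a_i)]$, and in the same way $f_{j+1}\in[0,b_i]$. This proves~\eqref{eq:forward}.

From $\varphi_K(y)\le y$ we obtain
\begin{equation}
\lambda\le b_i\le\lambda+a_i=\max\{\lambda,\varphi_K(b_{i-1})\}\le b_{i-1}.
\label{eq:mono}
\end{equation}
Hence $(b_i)$ is nonincreasing, and so is $(a_i)$. For $j\ge2h$, equation~\eqref{eq:forward} now gives $|f_j|\le\max\{a_h,b_h\}$. The check $c_j$ has degree at least three. By~\eqref{eq:suff}, its nominal messages to all neighbors other than $z_{j-1}$ therefore have magnitude at most $\lambda$.

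The hypotheses are unchanged when the run is read backwards. So if $L+1-j\ge2h$, that is, if $j\le2h$, the nominal messages from $c_j$ to all neighbors other than $z_j$ have magnitude at most $\lambda$. The two ranges of $j$ cover every message to a data node, the message from $c_L$ to $z_L$, and the message from $c_1$ to $z_0$. Lemma~\ref{lem:interval} finishes the proof. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:h}}
Let $F$ be lossy and $K$ finite. Then $a_1\le K-\lambda$, so~\eqref{eq:mono} gives $\lambda\le b_i\le\lambda+a_i\le K$ for all $i\ge1$. Consequently
\[
a_{i+1}\le(b_i-\delta_K-\lambda)^+\le(a_i-\delta_K)^+.
\]
For $h=h(K)$ we get $a_h=0$ and $b_h=\lambda$, which implies~\eqref{eq:suff}.

For normalized MS and $K=\infty$ we have $\varphi_\infty(y)=\beta y$. Hence $b_i=\max\{\lambda,(1-\beta)\lambda+\beta^2b_{i-1}\}$. The affine map in this expression fixes $\lambda/(1+\beta)$ and sends $\lambda$ to a value below $\lambda$. By induction,
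\[
b_i\le\max\Bigl\{\lambda,\frac{\lambda}{1+\beta}+\beta^{2i}B\Bigr\}.
\]
For $B=2\lambda/(1-\beta)$ and $h=h_\beta$ we have $\beta^{2h}B\le\lambda/2$. Since $\beta^{-1}-(1+\beta)^{-1}\ge1/2$, it follows that $b_h\le\min\{2\lambda,\lambda/\beta\}$. Thus $\beta b_h\le\lambda$ and $\beta a_h=b_h-\lambda\le\lambda$, which is~\eqref{eq:suff}. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:apriori}}
Substitution shows that
\begin{equation}
B_{t+1}=\lambda+\beta B_t,\qquad B_1=\lambda+(d_v-1)\beta B_r.
\label{eq:B}
\end{equation}
We prove the following bounds by induction on the step, for all $c$ and all adjacent $v$:
\begin{align*}
|\mu_{c^{(t)}\to z_c^{(t)}}|&\le\beta B_t\qquad(1\le t<r),\\
|\mu_{c^{(r)}\to x_v^{(r)}}|&\le\beta B_r.
\end{align*}
At the same time we prove their mirror images under reversal of the order of the rounds. All of them hold at step $0$.

Suppose that they hold before step $\tau$. By Lemma~\ref{lem:interval} and~\eqref{eq:B}, up to step $\tau$ the message from $z_c^{(t-1)}$ to $c^{(t)}$ has magnitude at most $B_t$, for $2\le t\le r$. By the mirror image of the second bound, all messages from data nodes of round $1$ have magnitude at most $B_1$. Every check of round $1$ has a data neighbor. Each displayed message from round $t$ is therefore computed from a list that includes a message of magnitude at most $B_t$, and its nominal value has magnitude at most $\beta B_t$. Lemma~\ref{lem:interval} gives the displayed bounds at step $\tau$, and the mirror images follow in the same way. The bounds asserted in the lemma were obtained in the course of this induction. \hfill$\square$

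\subsection{Proof of Lemma~\ref{lem:tube}}
No variable other than $v$ is adjacent to two of $p,q,o$. This gives the first sealing condition and the description of the interior.

Suppose that the inputs of $\mathcal T_{v,J}$ are at least $\lambda$ before step $\tau$. We prove the following statements for all $s\in J$, by induction on the step $\tau'\le\tau$.
\begin{enumerate}
\item[(i)] The outputs of the two runs on $p$ and $q$, including their messages to $x_v^{(s)}$, lie in $[-\lambda,\lambda]$.
\item[(ii)] The message from $o^{(s)}$ to $x_v^{(s)}$ lies in $[0,4\lambda]$.
\item[(iii)] All other messages from $o^{(s)}$ lie in $[-\lambda,3\lambda]$.
\end{enumerate}
They hold at step $0$. Suppose that they hold before $\tau'$. Lemma~\ref{lem:interval} shows that, up to step $\tau'$,
\begin{align}
\nu_{x_v^{(s)}\to o^{(s)}}&\in[-\lambda,3\lambda],\label{eq:vo}\\
\nu_{x_v^{(s)}\to p^{(s)}},\ \nu_{x_v^{(s)}\to q^{(s)}}&\in[0,6\lambda].\label{eq:vp}
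\end{align}
Here~\eqref{eq:vo} uses (i) twice, and~\eqref{eq:vp} uses (i) and (ii). By (iii), the messages from the interior nodes $z_o^{(s)}$ lie in $[0,4\lambda]$.

By~\eqref{eq:vp} and the assumption on the inputs, both runs satisfy the hypotheses of Lemma~\ref{lem:run} before step $\tau'$, with $(B,K)=(\infty,6\lambda)$. Together with Lemma~\ref{lem:h}, this gives (i) at step $\tau'$.

The check $o^{(s)}$ is satisfied, and before step $\tau'$ all its neighbors other than $x_v^{(s)}$ send it nonnegative messages. Since $L\ge3$, at least one of them is an interior measurement node, whose message is at most $4\lambda$. Its nominal message to $x_v^{(s)}$ thus lies in $[0,4\lambda]$. Each of its other nominal messages lies between $0$ and $\nu_{x_v^{(s)}\to o^{(s)}}$, and hence in $[-\lambda,3\lambda]$ by~\eqref{eq:vo}. Lemma~\ref{lem:interval} gives (ii) and (iii) at step $\tau'$.

Every output of $\mathcal T_{v,J}$ is covered by (i) or (iii), so it is at least $-\lambda$ at step $\tau$. \hfill$\square$

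\section{Proofs of Corollary~\ref{cor:sp} and Theorem~\ref{thm:floor}}

\subsection{Proof of Corollary~\ref{cor:sp}}
\label{app:sp}
We first show that, in the setting of Theorem~\ref{thm:main}(a), every MS posterior has magnitude at least $\lambda$. This was shown for the nodes of $\mathbf D_{v,t}$ in the proof of that theorem. After an even iteration all check messages are nonnegative, by Lemmas~\ref{lem:confine} and~\ref{lem:orbit}, so all posteriors are at least $\lambda$. In the next iteration all variable messages are at least $\lambda$, and so are all messages from satisfied checks. A node outside $\mathbf D_{v,t}$ then receives at most one message equal to $-\lambda$ and at least one message of size at least $\lambda$. Its posterior is again at least $\lambda$.

The SP rule satisfies
\[
e^{-F(y_1,y_2)}=\frac{e^{-y_1}+e^{-y_2}}{1+e^{-y_1-y_2}}\le e^{-y_1}+e^{-y_2}.
\]
As the rule is associative, $F(y_1,\dots,y_s)\ge\min_iy_i-\ln s$. Here $s\le d_c+1$. On equal arguments, the SP and MS check updates thus differ by at most $\varepsilon=\ln(d_c+1)$. The signed MS update is continuous and is piecewise equal to one of its arguments up to sign, so it is $1$-Lipschitz in the maximum norm.

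Let $\Delta_\ell$ be the largest difference between corresponding check messages of the two decoders after iteration $\ell$. Then $\Delta_0=0$ and $\Delta_\ell\le(d_v-1)\Delta_{\ell-1}+\varepsilon$, so $\Delta_\ell\le d_v^{\ell-1}\varepsilon$. For $\ell\le\ell_{\max}$ the posteriors differ by at most $d_v^\ell\varepsilon<\lambda$. The two decoders therefore make the same hard decisions. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:floor}}
\label{app:floor}
Distances are measured in the Tanner graph of $\mathbf H'$. Call two distinct variable nodes \emph{close} if their distance is at most four. At most $Q$ variable nodes lie within distance six of a given one, so there are at most $QN/2$ close pairs. By the girth assumption, two variable nodes of $\mathbf H'$ share at most one check.

\emph{Single errors are sealed.} Suppose that all checks in $\mathcal M(u)$ are unsatisfied. The node $u$ is interior to this set, and all other adjacent nodes are boundary nodes. While the inputs are at least $\lambda$, all messages to $u$ are nonpositive, so $u$ sends at most $\lambda$. A nominal output of $c\in\mathcal M(u)$ lies between $0$ and $-\nu_{u\to c}$, so it is at least $-\lambda$. By Lemma~\ref{lem:interval}, $\mathcal M(u)$ is sealed for every $F$-decoder.

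\emph{Lower bound.} For $\mathbf e\in\mathcal P$, let $\mathcal E_{\mathbf e}$ be the event that the error is $\mathbf e\cup\mathbf g$, where $\mathbf g$ contains no close pair and no node within distance six of $\mathbf e$. Condition on all nodes of $\mathbf e$ being in error. A union bound over the other nodes gives
\[
\Pr(\mathcal E_{\mathbf e})\ge\alpha^w\bigl(1-wQ\alpha-\tfrac12QN\alpha^2\bigr)\ge\tfrac12\alpha^w
\]
for $\alpha\le\gamma/\sqrt N$. In all four families, each node of $\mathbf e$ is close to another node of $\mathbf e$. On $\mathcal E_{\mathbf e}$, the set $\mathbf e$ is thus exactly the set of erroneous nodes that are close to another erroneous node. The events $\mathcal E_{\mathbf e}$ are therefore disjoint.

It remains to see that the decoder fails on $\mathcal E_{\mathbf e}$. The sealed sets used for $\mathbf e$ in the proof of Theorem~\ref{thm:main} lie within distance three of $\mathbf e$. Their syndrome is not changed by $\mathbf g$, and the proofs that they are sealed did not use the syndrome elsewhere. Add to them the sets $\mathcal M(u)$ for $u\in\mathbf g$, all of whose checks are unsatisfied. By the distance conditions, no variable node is adjacent to two sets of this collection, so Lemma~\ref{lem:confine} applies. The new interior nodes are not adjacent to the sealed sets of $\mathbf e$. In parts (b)--(d), the parity argument is therefore unchanged. In part (a), Lemma~\ref{lem:orbit} still makes $\widehat{\mathbf e}$ constant on $\mathbf D_{v,t}$, and $\widehat{\mathbf e}$ vanishes on the boundary, so no check of $\mathcal S_{v,t}$ is ever matched. Summing over $\mathcal P$ proves~\eqref{eq:floor} and the lower bound in~\eqref{eq:msfloor}.

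\emph{Upper bound.} Suppose that the error contains no close pair. Then every check of an erroneous node is unsatisfied, and every other variable node has at most one unsatisfied check. In the first iteration of flooding MS, satisfied checks send $\lambda$ and unsatisfied checks send $-\lambda$. All variable nodes have degree at least two. The posterior is therefore at most $-\lambda$ at erroneous nodes and at least $\lambda$ elsewhere, and the decoder returns the error itself. This covers all errors of weight one. A close pair of errors occurs with probability at most $QN\alpha^2/2$, which proves the upper bound in~\eqref{eq:msfloor}. \hfill$\square$

\end{document}
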